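# Stresses in the thin bars of relaxed stochastic minimum-weight trusses

Claude

*Autonomous unpublished manuscript*

**Abstract** Evgrafov and Patriksson relaxed the stress constraints of a randomly loaded truss to a bound $\delta$ on the expected, volume-weighted, squared overstress. Designs that satisfy this bound can have thin bars far above the stress limit, however small $\delta$ is. We show that globally optimal designs cannot, when the lower bounds on the volumes are zero. If such a design has weight $w$ and degree of static indeterminacy at most $r\ge1$, and $\delta/w$ is small, then the root mean square overstress of each bar is at most $K(\delta/w)^{1/2^{r+1}}$, with $K$ independent of the load distribution. The exponent is sharp for every $r$, already for four load cases. If the square is replaced by a power $p\ge2$, the sharp exponent is $(1-1/p)^r/p$, which is largest for $p=r+1$. For a fixed bounded load, the maximal overstress tends to zero with $\delta$, and for small $\delta$ the relaxed optimum has a topology on which the unrelaxed optimal weight can be approached.

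**Key words** stochastic programming, stress constraints, singular topologies, static indeterminacy, error bounds

## 1 Introduction

We study the stresses in a truss that has been optimized under relaxed stress constraints. Relaxations are used because optimal designs may be singular: a bar that would be overstressed at any small volume causes no violation at volume zero (Sved and Ginos 1968; Kirsch 1990). The usual remedy is to tolerate high stresses in thin bars. This leaves open whether the optimal design makes use of that tolerance.

Let the ground structure have $m$ bars and $n$ degrees of freedom. A *design* is a vector $x\ge0$ of bar volumes, with weight $w(x)=\sum_i x_i$ and active set $\mathcal I(x)=\{i\mid x_i>0\}$. The Young modulus and the stress limit are normalized to one. The remaining data are:

- row vectors $B_i$, such that $B_iu$ is the strain of bar $i$ under the displacement $u\in\mathbb R^n$;
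- a power $p\ge2$;
- a random load $f\in L^p(\mathrm P;\mathbb R^n)$ that is not almost surely zero.

A design *carries* the load if $f\in\operatorname{span}\{B_i^T\mid i\in\mathcal I(x)\}$ almost surely. We assume that some design does. The forces (multiplied by the bar lengths) then minimize the complementary energy. Equivalently, they form the unique vector $s$ such that, for some $u$,
$$\sum_i B_i^Ts_i=f,\qquad s_i=x_iB_iu,\quad i=1,\dots,m.$$
For an active bar we write
$$\sigma_i=s_i/x_i,\qquad v_i=[|\sigma_i|-1]_+,\qquad e_i=\|v_i\|,$$
where $\|\cdot\|$ is the norm of $L^p(\mathrm P)$. We call $v_i$ the *overstress*.

The original problem $(\mathcal P)$ is to minimize $w$ over the designs that carry the load and have $v_i=0$ almost surely in all active bars. Its relaxation is
$$(\mathcal R_p^\delta)\qquad \min_{x\ge0}\ w(x)\quad\text{s.t.}\quad J(x):=\sum_{i\in\mathcal I(x)}x_ie_i^p\le\delta,$$
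where $\delta>0$, and $J(x)=\infty$ if $x$ does not carry the load. Throughout, "optimal" means globally optimal.

For $p=2$ this is the problem of Evgrafov and Patriksson (2003b), with zero lower bounds. It is built on their penalty function (Evgrafov and Patriksson 2003a). They proved existence of solutions, convergence as $\delta\to0$, and stability under changes of the probability measure. Convergence results for other relaxations are due to Cheng and Guo (1997), Petersson (2001), and Evgrafov and Patriksson (2005).

Those results concern volumes, forces and stationarity. The stress $s_i/x_i$ of a bar whose volume tends to zero is not determined by the limits of $s_i$ and $x_i$. We know of no earlier bound on it that tends to the stress limit.

## 2 What the relaxed constraint leaves uncontrolled

In terms of stresses, the a priori estimate (1) of Evgrafov and Patriksson (2003b) reads
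$$\mathrm P(|\sigma_i|\ge1+c)\le \delta/(c^2x_i).$$
It is void when $x_i\le\delta/c^2$. Their numerical example, computed with a positive lower bound on the volumes, reports the statistics
$$\mathrm{avg}_\sigma=\mathrm E\max_{i\in\mathcal I(x)}v_i,\qquad \mathrm{max}_\sigma=\operatorname{ess\,sup}\max_{i\in\mathcal I(x)}v_i .$$
They observe that even $\mathrm{max}_\sigma$ appears to decrease with $\delta$. Without the lower bound, the constraint controls neither statistic.

*Example 1 (Three-bar truss).* Let $B_1=(1,0)$, $B_2=(0,1)$, $B_3=(1,-1)$, and let the loads $(4,4)$ and $(5,-5)$ be equally likely. Under the first load, $s_1+s_2=8$. Under the second, if bar 3 is active, the compliance is $5\sigma_3$. The Cauchy–Schwarz inequality with the trial displacement $(1/2,-1/2)$ then gives
$$\sigma_3\ge\frac{5}{w(x)-\frac34(x_1+x_2)}. \tag{1}$$
Hence a design that is feasible in $(\mathcal P)$ and contains bar 3 weighs at least 11, and the optimum is $(5,5,0)$.

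The design $(5,5,\delta)$ is feasible in $(\mathcal R_p^\delta)$ and converges to this optimum. Yet its stress $\sigma_3=10/(5+2\delta)$ under the second load tends to 2.

With the classical relaxation $|s_i|\le x_i+\delta$, $\delta\le1/2$, even optimality does not help. The design $(5-2\delta,5-2\delta,\delta/2)$ is feasible and weighs $10-7\delta/2$, whereas feasible designs without bar 3 weigh at least $10-2\delta$. Every optimal design therefore contains bar 3, and (1) gives $\sigma_3\ge5/4$.

This leads to three questions about the *optimal* designs of $(\mathcal R_p^\delta)$:

(i) Is the overstress small in every bar, by an estimate that, like Chebyshev's, holds for all load distributions?

(ii) Does $\mathrm{max}_\sigma$ tend to zero with $\delta$?

(iii) How small must $\delta$ be, and is the square the best power?

Section 3 contains three lemmas. Theorem 1 in Sect. 4 answers (i), and Theorem 2 in Sect. 5 answers (ii) for bounded loads. Theorem 3 in Sect. 6 shows that the exponent in Theorem 1 is sharp, which answers (iii) in the worst case.

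## 3 Auxiliary results

A *self-stress* of $x$ is a vector $s$ supported on $\mathcal I(x)$ with $\sum_iB_i^Ts_i=0$. The *degree of static indeterminacy* of $x$ is the dimension of the space of self-stresses.

If all self-stresses vanish on a bar, equilibrium alone determines its force. Changing its volume to another positive value then changes no force in the truss. Scaling the whole design changes no force either.

Let $\kappa\ge1$ bound the moduli of the coefficients in every expansion of a row $B_b$ in linearly independent rows $B_i$. This number depends only on the ground structure.

Call $N\subset\mathcal I(x)$ a *basis* if its rows form a basis of the span of the active rows. Each load in that span is equilibrated by exactly one force vector supported on $N$. We use the theorem of Ben-Tal and Teboulle (1990) on weighted least squares, in transposed form: *the force vector of $x$ is a convex combination of these basic force vectors, with weights that depend on $x$ but not on the load.*

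**Lemma 1.** *Let $x$ carry the load. Let $x'$ be obtained by removing a set $R$ of bars, without reducing the span of the active rows. Then $|s_i'-s_i|\le\kappa\sum_{b\in R}|s_b|$ for $i\in\mathcal I(x')$.*

*Proof.* The restriction of $s$ to $\mathcal I(x')$ is the force vector of $x'$ under the load $f-\sum_{b\in R}B_b^Ts_b$. By linearity, $s'-s$ is on $\mathcal I(x')$ the force vector of $x'$ under $\sum_{b\in R}B_b^Ts_b$. Every basic force vector for this load satisfies the stated bound, and so does their convex combination. ∎

**Lemma 2.** *The function $J$ is lower semicontinuous, and $(\mathcal R_p^\delta)$ has an optimal solution.*

*Proof.* Let $x^k\to x$ with $J(x^k)\le C$. The representation above gives $s^k=S^kf$ with uniformly bounded matrices $S^k$. Along a subsequence, $s^k$ therefore converges, almost surely and in $L^p$, to a vector $s$ in equilibrium with $f$.

If $x_i=0$, then $\|s_i^k\|\le x_i^k+C^{1/p}(x_i^k)^{1-1/p}\to0$. The stresses of the bars in $\mathcal I(x)$ converge within the closed subspace $\{(B_iu)_{i\in\mathcal I(x)}\mid u\in\mathbb R^n\}$. Thus $s$ is the force vector of $x$, and $J(x)\le C$.

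Finally, $J(\lambda x)\le\lambda^{1-p}\sum_ix_i\|\sigma_i\|^p\to0$ as $\lambda\to\infty$ whenever $x$ carries the load. So the feasible set is closed and nonempty. ∎

The next lemma takes the place of a Lagrange multiplier in this nonconvex problem. Let $w$ be the optimal weight, and put
$$\theta=(\delta/w)^{1/p}.$$
This is the $L^p$ mean of the overstress over the volume and the loads.

**Lemma 3.** *Let $\mu=p\theta^{p-1}+(p-1)\theta^p$. Every design $x'$ satisfies*
$$J(x')+\mu\,[w(x')-w]_+\ge\delta. \tag{2}$$
*In particular, $J(x)=\delta$ at every optimal design.*

*Proof.* We may assume that $x'$ carries the load. Put $w'=w(x')$. If $w'\le w$ and $J(x')<\delta$, a slightly scaled-down copy of $x'$ is feasible and weighs less than $w$, which is impossible.

If $w'>w$, put $\lambda=w'/w$. The design $x'/\lambda$ weighs $w$, so $J(x'/\lambda)\ge\delta$ by the first case. Its overstresses are at most $\lambda v_i'+\lambda-1$. Minkowski's inequality gives $\theta\le\lambda(J(x')/w')^{1/p}+\lambda-1$, that is,
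$$J(x')\ge[(1+\theta)w-w']_+^p\,/\,(w')^{p-1}.$$
The right-hand side is convex in $w'$. At $w'=w$ it has value $\delta$ and derivative $-\mu$. ∎

## 4 A bound for the overstress in every bar

**Theorem 1.** *Let $x$ be optimal in $(\mathcal R_p^\delta)$, with degree of static indeterminacy at most $r$, where $r\ge1$. Put*
$$K=p\,(16mr\kappa)^2,\qquad \gamma=(1-1/p)^r.$$
*If $K\theta^\gamma\le1$, then $e_i\le K\theta^\gamma$ for every $i\in\mathcal I(x)$.*

*Proof.* Define $\eta_0=\theta$ and $\eta_j^p=K\eta_{j-1}^{p-1}$. Then $\eta_j=K(\theta/K)^{(1-1/p)^j}$, so
$$\eta_0\le\eta_1\le\dots\le\eta_r\le K\theta^\gamma\le1,\qquad \mu\le2p\,\eta_1^p/K .$$
Call a bar *bad* if $e_i>\eta_1$. The contribution of a bar to $J$ is $\mathrm E\,g(x_i,s_i)$, where $g(a,s)=[|s|-a]_+^p/a^{p-1}$. The function $g$ is convex and positively homogeneous, hence subadditive. Also $g(2a,s)\le g(a,s)/2$.

Number the active bars so that $x_1\ge x_2\ge\cdots$. Call bar $i$ *redundant* if $B_i$ lies in the span of the preceding rows. Let $i_1<\dots<i_{r'}$ be the redundant bars, so $r'\le r$. Put $i_0=0$ and $y_j=x_{i_j}$. The last nonzero entry of any self-stress belongs to a redundant bar.

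No bar $i>i_{r'}$ is bad. Doubling the volume of such a bar would leave all forces unchanged and reduce $J$ by at least $x_i\eta_1^p/2>\mu x_i$, contrary to (2).

For $1\le j\le r'$, let $A_j$ be the sum of $x_ie_i^p$ over the bad bars $i>i_{j-1}$. We claim that
$$A_j\le y_j\eta_j^p. \tag{3}$$
The bars $i_{j-1}<i\le i_j$ have $x_i\ge y_j$, so (3) gives $e_i\le\eta_j$ for them. The claim therefore proves the theorem.

Suppose that $j$ is the first index at which (3) fails, and put $V=A_j/\eta_j^p>y_j$. We construct a design that violates (2).

*Removal.* Remove the bars $R=\{i_j,\dots,i_{r'}\}$. This preserves the span of the active rows. Put $Y=\sum_{b\in R}x_b$ and $Z=\sum_{b\in R}x_bv_b$. Separating the terms with $e_b\le\eta_j$ from the others, we get
$$Y\le rV,\qquad \|Z\|\le\eta_jY+A_j\eta_j^{1-p}\le2r\eta_jV.$$
By Lemma 1, the force changes $\Delta_i$ in the remaining bars satisfy
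$$|\Delta_i|\le\kappa(Y+Z),\qquad\|\Delta_i\|\le3r\kappa V.$$

*The bars $i\le i_{j-1}$.* These exist only if $j\ge2$, and we keep their volumes. By the choice of $j$ they satisfy $e_i\le\eta_{j-1}$ and
$$x_i\ge y_{j-1}\ge A_{j-1}/\eta_{j-1}^p\ge A_j/\eta_{j-1}^p=KV/\eta_{j-1}.$$
Thus $\|\Delta_i\|/x_i\le\eta_{j-1}/p$. The contribution of each such bar to $J$ grows by at most
$$x_i\big[(e_i+\|\Delta_i\|/x_i)^p-e_i^p\big]\le3p\,\eta_{j-1}^{p-1}\|\Delta_i\|\le 9pr\kappa A_j/K .$$
The total growth is at most $9A_j/256$.

*The remaining bars $i>i_{j-1}$.* After the removal, all self-stresses vanish on these bars, so we may enlarge them without changing any force. Put $\tilde x_i=2x_i$ if the bar is bad, and $\tilde x_i=x_i$ otherwise. Give the bar the volume $\tilde x_i+\Lambda V$, where $\Lambda=32m(r\kappa)^2$.

Since $\Lambda V\ge\kappa Y$, subadditivity bounds its new contribution by $\mathrm E\,g(\tilde x_i,s_i)$ plus
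$$\mathrm E\,g(\Lambda V,\Delta_i)\le\frac{(\kappa\|Z\|)^p}{(\Lambda V)^{p-1}}\le\frac{(2r\kappa)^p}{\Lambda^{p-1}}A_j\le\frac{A_j}{8m}.$$
Every bar counted in $A_j$ has been removed or doubled, which saves at least $A_j/2$.

*Comparison.* The weight has grown by at most
$$A_j/\eta_1^p+m\Lambda V\le33(mr\kappa)^2A_j/\eta_1^p.$$
Multiplied by $\mu$, this is at most $66A_j/256$. The new design $x'$ therefore satisfies
$$J(x')+\mu[w(x')-w]_+\le\delta+\frac{-128+32+9+66}{256}A_j<\delta,$$
which contradicts Lemma 3. ∎

A union bound and Markov's inequality give an estimate that does not involve the individual volumes.

**Corollary 1.** *Under the assumptions of Theorem 1, $\mathrm{avg}_\sigma\le mK\theta^\gamma$, and for every $c>0$*
$$\mathrm P\Big(\max_{i\in\mathcal I(x)}|\sigma_i|\ge1+c\Big)\le m\,(K/c)^p\,(\delta/w)^\gamma.$$

*Remark 1.* One may always take for $r$ the degree of static indeterminacy of the ground structure, or 1 if that degree is zero. In terms of $\delta/w$, the exponent in Theorem 1 is $(1-1/p)^r/p$. It equals $2^{-(r+1)}$ for $p=2$. Its maximum is attained at $p=r+1$ and exceeds $1/(\mathrm e(r+1))$.

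## 5 Convergence for a fixed load distribution

In this section $f$ is fixed and essentially bounded. Then $(\mathcal P)$ is feasible, and we denote its infimum by $w_0$.

**Theorem 2.** *Let $x^\delta$ be any optimal solutions of $(\mathcal R_p^\delta)$. As $\delta\to0$, the following hold.*

*(a) $\mathrm{max}_\sigma\to0$.*

*(b) The designs $(1+\mathrm{max}_\sigma)x^\delta$ are feasible in $(\mathcal P)$, and their weights tend to $w_0$. For all small $\delta$, the infimum of $(\mathcal P)$ over the designs with active set exactly $\mathcal I(x^\delta)$ equals $w_0$.*

*(c) If the law of $f$ gives no mass to hyperplanes that miss the origin, the probability that some active bar is overstressed tends to zero.*

*(d) If $\mathrm E ff^T$ is nonsingular, then $\max_ie_i=O(\delta^{(p-1)/p^2})$, with a constant that may depend on the law of $f$ and on the ground structure.*

*Proof.* The weights $w(x^\delta)$ are positive, at most $w_0$, and do not decrease as $\delta$ decreases. Hence $\theta\to0$, and Theorem 1 gives $\max_ie_i\to0$.

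Let $\Sigma$ be the compact support of the law of $f$. The stress of each active bar equals $\ell(f)$ for a linear functional $\ell$ on $\operatorname{span}\Sigma$, and $\ell\mapsto\|\ell(f)\|$ is a norm on these functionals.

Take any $\delta_k\to0$ and any active bars of $x^{\delta_k}$, with functionals $\ell_k$. These are bounded, so a subsequence converges uniformly on $\Sigma$ to some $\ell$. Since $\max_ie_i\to0$, we have $|\ell|\le1$ on $\Sigma$. This proves (a). Under the assumption in (c), $|\ell(f)|<1$ almost surely. So $\mathrm P(|\ell_k(f)|>1)\to0$ along the subsequence, which proves (c).

Scaling gives the first assertion in (b). It also shows that the infimum for the active set $\mathcal I(x^\delta)$ lies between $w_0$ and $(1+\mathrm{max}_\sigma)w_0$. There are finitely many active sets, so this infimum eventually equals $w_0$.

For (d), Lemma 2 shows that every limit point of $x^\delta$ carries the load, so its active rows span $\mathbb R^n$. By compactness there is $\alpha>0$ such that, for small $\delta$, the rows of the bars with $x_i^\delta\ge\alpha$ span $\mathbb R^n$. These bars have $e_i\le(\delta/\alpha)^{1/p}$.

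Remove any other active bar $b$. The remaining stiffness matrix is uniformly positive definite, and $\|s_b\|\le2x_b^\delta$. So every remaining stress changes by $O(x_b^\delta)$ in $L^p$. Lemma 3, Minkowski's inequality and concavity give
$$\delta^{1/p}\le(\delta-x_b^\delta e_b^p)^{1/p}+O(x_b^\delta)\le\delta^{1/p}-\tfrac1p\,\delta^{1/p-1}x_b^\delta e_b^p+O(x_b^\delta).$$
Thus $e_b^p=O(\delta^{1-1/p})$. ∎

*Example 2 (Example 1 revisited).* By Theorem 2(b), every optimal design of $(\mathcal R_p^\delta)$ has $x_3=0$ exactly once $\delta$ is small. Under the classical relaxation, bar 3 remains present and overstressed by at least 25%.

## 6 Sharpness of the exponent

The loss of a factor $1-1/p$ for each redundant bar really occurs. For $p=2$ it resembles the exponent $2^{-d}$ in the error bound of Sturm (2000) for linear matrix inequalities with degree of singularity $d$. The chain of scales below borrows the idea of repeated squaring from that setting.

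**Theorem 3.** *For each $p\ge2$ there are constants $c_*,t_0>0$, depending only on $p$, with the following property. For every $r\ge1$ there is a plane ground structure with $3r+1$ bars and degree of static indeterminacy $r$ such that, for every $t\in(0,t_0]$, one can choose four equally likely load cases and $\delta>0$ for which*

*(a) $\theta^\gamma\le t$, where $\gamma=(1-1/p)^r$;*

*(b) every optimal design of $(\mathcal R_p^\delta)$ has, in three of the four load cases, an active bar with $|\sigma_i|\ge1+c_*t$.*

Letting $t\to0$ shows that $\gamma$ cannot be increased in Theorem 1, whatever constant depending on the ground structure replaces $K$. For $p=2$ and $t=t_0$, the overstress exceeds an absolute constant with probability at least $3/4$, although $\delta/w\le t_0^{2^{r+1}}$.

*Proof.* Let $q=p/(p-1)$, so that $\gamma=q^{-r}$. Fix a small $\varepsilon>0$ depending only on $p$. The constants in $O(\cdot)$ depend only on $p$, and not on $\varepsilon$, $r$ or $t$. Choose $t_0<1$ so that $k^2t_0^{(q-1)q^{k-1}}\le\varepsilon^4$ for all integers $k\ge1$. For $1\le j\le r$ put
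$$\tau_j=\varepsilon t^{q^{r-j}},\qquad c_j=\tau_j^{-p},$$
and let
$$h=\varepsilon\tau_r,\quad\beta=\tau_1^q,\quad\rho=1+\beta,\quad M=\beta^{-p},\quad L=r/\varepsilon.$$
Then
$$c_{j-1}\tau_{j-1}=\varepsilon c_j,\quad\tau_{j-1}\le\varepsilon^4\tau_j,\quad\beta M=M^{1/q}=c_1,\quad L^2\beta\le\varepsilon^2\tau_1, \tag{4}$$
and $\sum_{l>j}c_l=O(\varepsilon c_j)$. Volumes, forces and $c_j$ with index above $r$ are read as zero.

*The truss.* The nodes $P_j=(j,0)$, $0\le j\le r$, and $Q_j=(j+\frac12,\frac12)$, $1\le j\le r$, slide on horizontal guides. Their displacements are $u_j$ and $z_j$. Put $Q_0=P_0$ and $z_0=u_0$. An *anchor* is a bar of unit length and horizontal projection $1/L$ that joins a fixed support to $Q_j$. The bars are:

| Bar | Indices | Strain | Volume | Force |
|---|---|---|---|---|
| anchor of $Q_j$ | $0\le j\le r$ | $z_j/L$ | $X_j$ | $S_j$ |
| chord $P_{j-1}P_j$ | $1\le j\le r$ | $u_j-u_{j-1}$ | $a_j$ | $F_j$ |
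| diagonal $P_jQ_j$ | $1\le j\le r$ | $z_j-u_j$ | $b_j$ | $H_j$ |

The rows have rank $2r+1$, so the degree of static indeterminacy is $r$. The chords and diagonals form the *ladder*, whose total volume we call $W$.

*The loads.* Write random variables as vectors indexed by the load cases $0,1,2,3$. Let $\xi_1,\xi_2,\dots$ run periodically through
$$(0,1,1,1),\qquad(0,1,-1,1),\qquad(0,1,1,-1).$$
Define reference displacements by
$$\bar u_0=\bar z_0=(\rho L,-L,0,0),\qquad\bar u_j=\bar u_{j-1}+\xi_j,\qquad\bar z_j=\bar u_j+\xi_j,$$
except that $\bar z_r=\bar u_r+(1+h)\xi_r$. The reference design has $X_j=M$ and $a_j=b_j=c_j$, except that $b_r=c_r/(1+h)$. Let $f$ be the load that produces these displacements in this design.

For an arbitrary design, the equilibrium equations become
$$S_0=M\bar z_0/L+L(F_1-c_1\xi_1),\qquad S_j=M\bar z_j/L-L(H_j-c_j\xi_j), \tag{5}$$
$$F_j=H_j+F_{j+1}-c_{j+1}\xi_{j+1}, \tag{6}$$
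for $1\le j\le r$. In particular, $\sum_jS_j(0)=(r+1)\rho M$.

Let $\phi(\sigma)=[|\sigma|-1]_+^p$ and $4\nu=\rho\phi'(\rho)-\phi(\rho)$. Then $p/4\le\nu c_1\le p/2$. By Lemma 2, the function $\nu w+J$ has a minimizer. We study an arbitrary minimizer, and choose $\delta$ at the end.

*Step 1: a priori bounds.* Put $D(\sigma)=\phi(\sigma)-\phi(\rho)-\phi'(\rho)(\sigma-\rho)\ge0$. This convex function vanishes at $\rho$ and is at least $\beta^p$ at $\rho\pm\beta$. Therefore
$$|\sigma-\rho|\le\beta+\beta^{1-p}D(\sigma). \tag{7}$$
Because $\sum_jS_j(0)$ is fixed, $\nu w+J$ differs by a constant from
$$\Gamma=\frac14\sum_jX_j\Big[D\big(z_j(0)/L\big)+\sum_{\omega=1}^3\phi\big(z_j(\omega)/L\big)\Big]+\nu W+J_{\rm ladder},$$
where $J_{\rm ladder}$ is the ladder's part of $J$. All terms are nonnegative.

In the reference design the anchor terms vanish, and $\Gamma\le2\nu\sum_jc_j+c_rh^p$. Since $c_rh^p=\varepsilon^p$, the minimizer satisfies
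$$\Gamma=O(1),\qquad W\le(2+O(\varepsilon))c_1. \tag{8}$$
Hence an active bar of volume $y$ has
$$|\sigma|\le1+O(y^{-1/p}),\qquad|s|\le y+O(y^{1/q}) \tag{9}$$
in all load cases, except possibly an anchor in case 0. In particular, all ladder forces are $O(c_1)$.

For the anchors, (7) and (8) give $|S_j(0)-\rho X_j|\le\beta X_j+O(c_1)$. Since $\beta M=c_1$,
$$|X_j-M|\le|S_j(0)-\rho M|+O(c_1). \tag{10}$$
By (5), $X_j=M+O(Lc_1)$, which lies in $[M/2,2M]$. Using (4) and (5) once more,
$$z_j=LS_j/X_j=\bar z_j+O(L^2\beta)=\bar z_j+O(\varepsilon^2\tau_1). \tag{11}$$

*Step 2: condensation of the ladder.* Put $k_{r+1}=0$. For $j=r,\dots,1$ define
$$N_j=a_j+b_j+k_{j+1},\qquad\lambda_{jj}=\frac{a_jb_j}{N_j},\qquad\lambda_{jl}=\frac{a_j\lambda_{j+1,l}}{N_j}\ \ (l>j),\qquad k_j=\sum_{l\ge j}\lambda_{jl}.$$
All $\lambda_{jl}$ are zero if $a_j=0$. Note that $k_j\le a_j$. We claim that
$$F_j=\sum_{l\ge j}\lambda_{jl}(z_l-u_{j-1})+R_j,\qquad|R_j|\le\sum_{l>j}c_l=O(\varepsilon c_j). \tag{12}$$
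Indeed, inserting (12) for $j+1$ into (6) gives
$$N_j(u_j-u_{j-1})=b_j(z_j-u_{j-1})+\sum_{l>j}\lambda_{j+1,l}(z_l-u_{j-1})+R_{j+1}-c_{j+1}\xi_{j+1}.$$
Multiplication by $a_j/N_j\le1$ gives (12) for $j$. The case $a_j=0$ is trivial.

*Step 3: the first chord and diagonal.* In case 0 all the $\bar z_l$ are equal, so (11) and (12) give $F_1(0)=O(\varepsilon c_1)$. In case 1, equations (5), (9) and (10) give
$$M+L(c_1-F_1(1))=-S_0(1)\le X_0+O(c_1)\le M+L|F_1(0)|+O(c_1).$$
Since $1/L\le\varepsilon$, it follows that $F_1(1)\ge(1-O(\varepsilon))c_1$.

By (6), $F_1$ equals both $H_1+F_2$ and $H_1+H_2+F_3$ up to $O(\varepsilon c_1)$. By (9), each of
$$a_1,\qquad b_1+a_2,\qquad b_1+b_2+a_3$$
is therefore at least $(1-O(\varepsilon))c_1$. Their sum is at most $W+b_1$, so (8) yields $b_1\ge(1-O(\varepsilon))c_1$.

*Step 4: induction along the ladder.* In this step and the next we use only cases 1, 2 and 3, in which $\xi_j=\pm1$. All estimates hold in each of these cases. Put $d_j=u_j-\bar u_j$. We prove
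$$c_j/3\le a_j,b_j\le3c_j,\qquad|d_{j-1}|\le\varepsilon\tau_j/4. \tag{13}$$
For $j=1$ this follows from Step 3, (8) and (11).

We first note the implication
$$a_j,b_j\ge c_j/3\ \text{ and }\ |d_{j-1}|\le\tau_j\quad\Longrightarrow\quad d_j=O(\tau_j). \tag{14}$$
By (9), the strains of chord $j$ and diagonal $j$ are at most $1+O(\tau_j)$ in modulus. Multiplied by $\xi_j$, they equal $1+\xi_j(d_j-d_{j-1})$ and $1-\xi_jd_j+O(\varepsilon\tau_j)$. This bounds $\xi_jd_j$ from both sides.

Now assume (13) for $j-1$, where $2\le j\le r$. By (14) and (4), $d_{j-1}=O(\tau_{j-1})=O(\varepsilon^4\tau_j)$, which is the second part of (13). Equation (6) at $P_{j-1}$ and the identity $c_{j-1}\tau_{j-1}=\varepsilon c_j$ give
$$F_j=c_j\xi_j+(a_{j-1}-b_{j-1})\xi_{j-1}+O(\varepsilon c_j). \tag{15}$$

Let $\pi_1,\pi_2,\dots$ run periodically through the functionals
$$\tfrac12(y(2)+y(3)),\qquad\tfrac12(y(1)-y(2)),\qquad\tfrac12(y(1)-y(3)).$$
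Then $\pi_j(\xi_l)$ is 1 if $l\equiv j\pmod3$ and 0 otherwise. For $l\ge j$,
$$z_l-u_{j-1}=\zeta_l+O(\varepsilon),\qquad\zeta_l:=\xi_j+\dots+\xi_{l-1}+2\xi_l.$$
Counting terms gives $\pi_j(\zeta_j)=2$, $\pi_{j+1}(\zeta_j)=0$, and
$$1\le\pi_j(\zeta_l)\le3\pi_{j+1}(\zeta_l)\qquad(l>j).$$

Applying $\pi_j$ to (12) and (15), we obtain
$$\sum_{l\ge j}\lambda_{jl}\pi_j(\zeta_l)=c_j+O(\varepsilon c_j+\varepsilon k_j).$$
The left-hand side is at least $k_j$, so $k_j\le2c_j$. Applying $\pi_{j+1}$ then gives $\sum_{l>j}\lambda_{jl}\pi_{j+1}(\zeta_l)=O(\varepsilon c_j)$. The terms with $l>j$ thus contribute $O(\varepsilon c_j)$ to the displayed sum, and also to $k_j$. Hence
$$\lambda_{jj}=(\tfrac12+O(\varepsilon))c_j,\qquad k_j=(\tfrac12+O(\varepsilon))c_j.$$

Since $a_j,b_j\ge\lambda_{jj}$, the lower bounds in (13) hold. Now (14) gives $F_j=a_j(\xi_j+O(\varepsilon))$, and (15) gives $a_j=(1+O(\varepsilon))c_j$. Finally, $k_j=a_j-a_j^2/N_j$ implies $b_j\le N_j=(2+O(\varepsilon))c_j$. This proves (13).

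The constants in (13) are explicit, so the $O(\cdot)$ constants do not accumulate with $j$.

*Step 5: conclusion.* By (13), the last chord and the last diagonal are both active, and $|d_{r-1}|\le h/4$. By (11), their stresses have a sum of modulus
$$|z_r-u_{r-1}|\ge2+h-h/4-O(\varepsilon^2\tau_1)\ge2+h/2.$$
So in each of the cases 1, 2 and 3, one of them is overstressed by at least $h/4=c_*t$, where $c_*=\varepsilon^2/4$.

By (7), $\phi\le(1+p)(D+\beta^p)$, so $J\le(1+p)(\Gamma+\beta^pw)$. As $w\ge(r+1)M/2\ge\beta^{-p}$, we get
$$(J/w)^{1/p}=O(\beta)=O(\varepsilon^qt^{q^r}),$$
which is at most $t^{q^r}$ for small $\varepsilon$.

Choose one minimizer $\hat x$ of $\nu w+J$, and put $\delta=J(\hat x)>0$. Every optimal design of $(\mathcal R_p^\delta)$ has $w\le w(\hat x)$ and $J\le\delta$. It therefore also minimizes $\nu w+J$ and has $J=\delta$. Statements (a) and (b) follow. ∎

## 7 Conclusions

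With zero lower bounds, optimality in the relaxation of Evgrafov and Patriksson controls the stress in every bar, although feasibility does not. For bounded loads, a rescaling that tends to the identity turns the relaxed optima into exactly feasible, asymptotically optimal designs.

The price of a guarantee for all load distributions depends on the power. With the square, each redundant bar halves the exponent, and $\delta/w$ may have to be doubly exponentially small in $r$. With $p=r+1$, the exponent exceeds $1/(\mathrm e(r+1))$. For a fixed bounded load with nonsingular second moments, the square gives the rate $\delta^{1/4}$ regardless of $r$.

We have not optimized the constants, nor extended the stability theory of the quadratic relaxation to $p>2$. Our results concern global optima, while numerical methods usually find local ones. The proof of Theorem 1 is constructive, however. If a computed design with $J=\delta$ and $K\theta^\gamma\le1$ (evaluated at its own weight) violates the bound, the modification in that proof, followed by scaling, produces a lighter feasible design.

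## References

Ben-Tal, A.; Teboulle, M. 1990: A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* **139**, 165–170

Cheng, G.; Guo, X. 1997: ε-relaxed approach in structural topology optimization. *Struct. Optim.* **13**, 258–266

Evgrafov, A.; Patriksson, M. 2003a: Stochastic structural topology optimization: discretization and penalty function approach. *Struct. Multidisc. Optim.* **25**, DOI 10.1007/s00158-003-0290-y

Evgrafov, A.; Patriksson, M. 2003b: Stable relaxations of stochastic stress-constrained weight minimization problems. *Struct. Multidisc. Optim.* **25**, 189–198

Evgrafov, A.; Patriksson, M. 2005: On the convergence of stationary sequences in topology optimization. *Int. J. Numer. Meth. Engng* **64**, 17–44

Kirsch, U. 1990: On singular topologies in optimum structural design. *Struct. Optim.* **2**, 133–142

Petersson, J. 2001: On continuity of the design-to-state mappings for trusses with variable topology. *Int. J. Eng. Sci.* **39**, 1119–1141

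Sturm, J.F. 2000: Error bounds for linear matrix inequalities. *SIAM J. Optim.* **10**, 1228–1248

Sved, G.; Ginos, Z. 1968: Structural optimization under multiple loading. *Int. J. Mech. Sci.* **10**, 803–805
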